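# Benign Overfitting in Arbitrary Panels and the Limits of Noise Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a factor model the forecast target obeys the same kind of equation as each predictor, so any series in the panel could be the target. We ask how Ridgeless regression performs when every series takes this role in turn, and find that no statistical model is needed. For every real panel, once $2n$ series are set aside, Ridgeless regression trained on $n$ dates does as well as the best common weighting of those dates chosen in hindsight. For every panel of $N$ series and $T$ dates with entries in $[-1,1]$, its clipped real-time mean squared error exceeds the in-sample error of the best $K$-factor fit by at most $(K/T)\log(eT/K)+4T/N$. The first term is unavoidable for any method, and the second is unavoidable for Ridgeless regression. When $N\ge T$, added white noise replaces $T/N$ by $\sqrt{K/N}$, and neither another exogenous noise distribution nor data-driven tuning improves this order. Noise filtered through the past data removes the term and attains the minimax rate.

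## 1 Introduction

A macroeconomic panel has no natural target. Industrial production is a predictor in a study of employment, and employment is a predictor in a study of industrial production. A statistical agency that fills in late releases runs both regressions, and hundreds of others, on one data matrix. The theory of overparameterized forecasting studies these regressions one at a time, under assumptions on how the matrix was generated.

Liao, Ma, Neuhierl and Shi (2023), henceforth LMNS, develop such a theory for factor models. They show that minimum-norm least squares, or Ridgeless regression, attains the oracle forecast when predictors are plentiful, and that columns of pure noise can make up a shortage. They assume linearly transformed i.i.d. innovations, a well-conditioned idiosyncratic covariance and a minimal factor strength. Two features of their paper suggest a different approach. Their target and their predictors load on the factors in the same way. Also, their identity between AR($p$) and AR($T-p$) forecasts comes from transposing a regression, and a panel can be transposed too.

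This paper therefore asks two questions. For how many series of one panel can overfitting be harmful at the same time? And if nothing is assumed about the panel, what can added noise achieve?

We obtain four results.

The first is a *bound on the number of exceptions* (Theorem 1). With $n$ training dates, delete the $2n$ largest Ridgeless errors. The remaining squared errors sum to no more than those of regression on the true factors, of Ridge with any penalty, or of any other method that weights the training dates alike for all series. This holds for every real matrix, and $2n$ is sharp.

The second is *benign overfitting without a model* (Theorem 2). On any bounded panel, the average real-time error of Ridgeless regression exceeds the in-sample error of the best $K$-factor fit by at most $(K/T)\log(eT/K)+4T/N$, for all $K$ at once. On sufficiently wide panels no method has a better worst case, even in the leading constant.

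The third gives the *worst-case value of noise regularization* (Theorem 3). Gaussian noise reduces $T/N$ to $\sqrt{K/N}$, so the excess error vanishes even when $N\asymp T$. No exogenous noise does better. Neither does Gaussian noise or Ridge tuned in hindsight.

The fourth shows that *data-dependent noise breaks this barrier* (Theorem 4). An explicit noise matrix, which is weak along the large principal components of the past, attains the minimax rate for all $N\ge T$.

The guarantees concern the total error over all targets, each predicted from contemporaneous values of other series. They do not cover one designated target, or a lead that is not itself treated as a member of the panel. Remark 1 shows that some such restriction is necessary.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $A^+$ for the pseudoinverse and $\preceq$ for the semidefinite order. Functions of symmetric matrices act on eigenvalues. For nonnegative numbers $x_i$, the symbol $\sum_i^{(k)}x_i$ denotes their sum after the $k$ largest have been deleted.

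## 2 Model and cross-sectional representation

### 2.1 Forecasting with a rotating target

A panel is a real $T\times N$ matrix $Z$ with rows $z_t'$ and entries $z_{ti}$. Throughout, $N,T\ge2$, $r=\min(N,T)$ and $1\le K\le r$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Z'Z$, padded with zeros as needed. Our benchmark is the in-sample error of the best $K$-factor fit,

$$
L_K=\frac1{NT}\min_{F\in\mathbb R^{T\times K},\ \Lambda\in\mathbb R^{N\times K}}\|Z-F\Lambda'\|_F^2=\frac1{NT}\sum_{j>K}\lambda_j .
$$

Let $A$ be an $n\times N$ training matrix with columns $a_i$, and let $z\in\mathbb R^N$ be a new cross-section. To predict $z_i$, regress $a_i$ on the other columns $A_{-i}$ and on a matrix $W$ of artificial predictors, using minimum-norm least squares. As in Algorithm 1 of LMNS, keep only the coefficients of the real predictors. With $M=WW'$, the forecast is

$$
\widehat z_i(M)=z_{-i}'A_{-i}'(A_{-i}A_{-i}'+M)^+a_i. \tag{2.1}
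$$

The choice $M=0$ is Ridgeless regression, $M=mI$ is Ridge, and a Wishart $M$ is the noise regularization of LMNS.

### 2.2 Cross-sectional representation

Read from right to left, (2.1) regresses the new date on the $n$ training dates, with the series as observations and series $i$ left out. The $N$ forecasts are thus the leave-one-out predictions of a single regression. Its hat matrix is

$$
H=A'(AA'+M)^+A,\qquad h_i=H_{ii}.
$$

We have $0\preceq H\preceq I$ and $\operatorname{tr}H\le n$, and Lemma 1 in the Appendix gives

$$
(1-h_i)\{z_i-\widehat z_i(M)\}=\{(I-H)z\}_i. \tag{2.2}
$$

The forecast error of a series can be much larger than its cross-sectional residual only if its leverage $h_i$ is large. All $N$ series share a total leverage of at most $n$.

**Theorem 1.** *Let $M=0$.*

*(i) For every $A\in\mathbb R^{n\times N}$ and $z\in\mathbb R^N$,*

$$
\sum\nolimits_i^{(2n)}(z_i-\widehat z_i)^2\le\min_{w\in\mathbb R^n}\|z-A'w\|^2 .
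$$

*For no $n\ge1$ can $2n$ be replaced by $2n-1$.*

*(ii) Predict each entry of a real panel $Z$ by training on the other $n=T-1$ dates. Then, for every $K$,*

$$
\frac1{NT}\sum\nolimits_t^{(2K)}\sum\nolimits_i^{(2n)}(z_{ti}-\widehat z_{ti})^2\le L_K .
$$

Regression on the true factors produces a forecast vector of the form $A'w$. So do regression on nonlinear functions of the factors, exponential smoothing, and a pooled autoregression. Part (i) compares Ridgeless regression with all of them at every date. By (2.2), its right side is also at most $\sum_i\{z_i-\widehat z_i(M)\}^2$ for every $M\succeq0$. Part (ii) is the version for cross-sectional prediction, where rows have no order.

### 2.3 Forecast in real time

From now on, date $t$ is trained on the matrix $A_t$ of the first $t-1$ rows, and forecasts at $t=1$ are zero. To count every error, we bound the scale of the data.

**Assumption 1.** *$|z_{ti}|\le1$ for all $t$ and $i$.*

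We clip (2.1) to $[-1,1]$ and denote the result by $\bar z_{ti}$. More generally, a *rule* is any possibly randomized way of computing $\bar z_{ti}$ from $A_t$ and $z_{t,-i}$. Its regret is

$$
R_K(Z)=\frac1{NT}\sum_{t,i}\mathbb E(z_{ti}-\bar z_{ti})^2-L_K ,
$$

where the expectation is over the rule's own randomness. Let $R_K^*$ be the supremum of $R_K(Z)$ under Assumption 1, and put

$$
\varepsilon_x=\frac Kx\log\frac{ex}K ,\qquad x\ge K.
$$

**Theorem 2.**

*(i) Ridgeless regression satisfies $R_K^*\le\varepsilon_T+4T/N$ for every $K$.*

*(ii) Every rule satisfies $R_K^*\ge\varepsilon_T/5$. As $T/K\to\infty$, uniformly over rules and over $N$, we have $R_K^*\ge(1-o(1))\varepsilon_T$.*

*(iii) If $N\ge T$, Ridgeless regression satisfies $R_K^*\ge3T/(8N)$.*

Hence, if $T/K\to\infty$ and $T/N=o(\varepsilon_T)$, Ridgeless regression is asymptotically minimax with the exact constant. It uses no tuning parameter and no estimate of the factors or their number.

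The regret bounds also control estimation error when a factor model does hold.

**Corollary 1.** *Let $Z=\chi+U$ be random and satisfy Assumption 1, where $\operatorname{rank}\chi\le K$ and $\mathbb E(u_{ti}\mid\chi_{ti},A_t,z_{t,-i})=0$. Then every rule satisfies*

$$
\frac1{NT}\sum_{t,i}\mathbb E(\bar z_{ti}-\chi_{ti})^2\le R_K^* .
$$

For $p$ informative predictors and strong factors, Theorem 2 of LMNS gives the rate $1/n+n/p$. Corollary 1 gives its average over sample sizes and targets, with no condition on factor strength, stationarity or idiosyncratic variances. By Markov's inequality, all but a fraction $\eta$ of the series have a time-averaged estimation error of at most $R_K^*/\eta$.

**Remark 1.** No such guarantee holds for every series. In the panel that proves part (iii), more than $T/2$ series have a Ridgeless error at least $2.5$ times that of the zero forecast, however large $N$ is.

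**Remark 2.** Rolling windows of length $n$ are also covered. Suppose that $K\le n+1$ and that the dates split into blocks of length $n+1$. The regret is then at most $\varepsilon_{n+1}+8n/N$, even against a factor model refitted on each block.

## 3 Noise regularization

### 3.1 Noise as a way to absorb leverage

Ridgeless regression has nonvanishing worst-case regret when $N/T$ tends to a finite limit of at least one. Proportional dimensions are the case for which LMNS propose adding noise. For any $M$, Lemma 1 gives

$$
\|z-\bar z\|^2\le\|(I-H)z\|^2+8\operatorname{tr}H. \tag{3.1}
$$

In the transposed regression, noise columns are extra observations. They take leverage from the real series, at the price of a worse fit.

The trade-off can be seen heuristically. With $m$ white noise columns, an eigenvalue $x$ of $A'A$ becomes roughly $x/(x+m)$ in $H$. There can be $T$ eigenvalues of order $N$, and their leverage costs $T/m$ per forecast. There can also be $K$ factors with eigenvalues of order $m$, and shrinking them costs $Km/(NT)$. The sum is at best of order $\sqrt{K/N}$. We first make this precise and then change the shape of the shrinkage.

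### 3.2 Scenario I: exogenous or isotropic noise

At date $t$, draw $M_t\succeq0$ from a law common to all targets, and compute the clipped forecasts. Average them over any number of draws, as in the Rao–Blackwell step of LMNS. We call the noise

- *exogenous* if the law of $M_t$ does not depend on $Z$;
- *isotropic* if, given $Z$, the law of $M_t$ is invariant under $M\mapsto OMO'$ for orthogonal $O$.

Exogenous noise may be serially correlated, heavy-tailed or nonstationary. Isotropic noise includes Ridge and fresh Gaussian noise whose penalty, variance and number of columns are selected from the data, by cross-validation or in hindsight.

**Theorem 3.**

*(i) With $m\ge2T$ columns of i.i.d. $N(0,1)$ noise, for every $K$,*

$$
R_K^*\le2\varepsilon_T+\frac{Km}{NT}+\frac{5T}m .
$$

*In particular, $m=\lceil T\sqrt{5N/K}\rceil$ gives $R_K^*\le2\varepsilon_T+5\sqrt{K/N}$.*

*(ii) There is an absolute constant $c_0>0$ such that, for $K\le N/2$, all exogenous and all isotropic noise satisfies*

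$$
R_K^*\ge c_0\,\frac rT\sqrt{\frac KN}.
$$

*A single panel gives this bound for all isotropic noise simultaneously.*

For fixed $K$ and $N\asymp T$, the choice in (i) is $m\asymp T^{3/2}$. LMNS recommend order $T^{4/3}$ under strong factors and obtain a faster rate in their model. There is no conflict, because the panel in (ii) has weak factors and its errors are not independent.

### 3.3 Scenario II: noise filtered through the past

We now make the noise strong along small principal components and weak along large ones.

**Algorithm 1 (filtered noise).** Fix $\rho\ge1$, put $\kappa=2N+8T$, and define

$$
c(x)=\min\Big\{\frac{e^{x/\kappa}-1}{\rho},\ \rho\Big\},\qquad \mu(x)=\frac{x}{c(x)},\qquad\mu(0)=\rho\kappa .
$$

*Step 1 (adding noise).* At date $t$, append the $t-1$ columns of $\mu(A_tA_t')^{1/2}$ to the predictors, so that $M_t=\mu(A_tA_t')$.

*Step 2 (forecasting).* Compute (2.1) and clip it to $[-1,1]$.

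The algorithm also applies under *staggered release*. Here the entries of each date are published one at a time, in an arbitrary order, and each must be forecast from what has already been published. In (2.1), the index set $-i$ is replaced by the set of series released before $i$.

**Theorem 4.** *With or without staggered release, Algorithm 1 satisfies, for every $K$,*

$$
R_K^*\le\frac1\rho+K\Big(\frac2T+\frac8N\Big)\log(1+\rho^2)+2\varepsilon_T .
$$

*The choice $\rho=r/K$ gives $R_K^*\le22\,\varepsilon_r$. The choice $\rho=r$ gives $R_K^*\le22(K/r)\log(er)$ for all $K$ at once. Conversely, every rule has $R_K^*\ge\varepsilon_r/5$ if $N\ge T$ or if release is staggered.*

For $N\ge T\ge2K$, Theorems 2–4 determine each of the following worst-case regrets up to absolute constants.

| Method | Order of $R_K^*$ | $N=T$, $K$ fixed |
|---|---|---|
| Ridgeless | $\varepsilon_T+T/N$ | $1$ |
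| Best exogenous or isotropic noise | $\varepsilon_T+\sqrt{K/N}$ | $T^{-1/2}$ |
| Filtered noise | $\varepsilon_T$ | $T^{-1}\log T$ |
| Best possible rule | $\varepsilon_T$ | $T^{-1}\log T$ |

### 3.4 Relation with the benign overfitting and online prediction literature

Existing analyses of benign overfitting fix a target and assume a sampling model. Examples are Bartlett et al. (2020), Barzilai and Shamir (2026) and, for factor models, Bunea et al. (2022), LMNS and Carriero et al. (2026). We give up the fixed target and remove the sampling model. Kobak et al. (2020) relate added noise to Ridge. Carriero et al. (2026) propose a data-dependent augmentation, by synthetic copies from an estimated factor model, and identify its kernel ridge limit. Theorems 3 and 4 prove a separation in rates between exogenous and data-dependent augmentation.

Our starting point combines two known facts. Shen et al. (2023) show that minimum-norm regressions across time and across units give the same panel prediction. The leave-one-out argument behind (3.1), with its constant 8, is the one Mourtada et al. (2021) use for truncated least squares, following Forster and Warmuth (2002). Lemma 1 is therefore not new. Its role here is to turn a distribution-free argument for *underparameterized* regression into one for interpolation. A randomly chosen target also appears in synthetic control (Amjad et al., 2019). Chen (2023) studies simplex-constrained synthetic control on arbitrary bounded panels, with an average regret of order $(N/T)\log T$ that is uninformative for wide panels.

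The lower bound in Theorem 2(ii) adapts the Beta prior argument of Vovk (2001). The exponential in Algorithm 1 is inspired by matrix exponential weights for online PCA (Warmuth and Kuzmin, 2008). For staggered release we use an identity of Zhdanov and Kalnishkan (2013).

Theorem 4 can also be read as a result on online matrix completion. The polynomial-time methods of Cesa-Bianchi and Shamir (2011) and Hazan et al. (2012) allow general losses and any order of entries, and have square-root regret. For a square rank-$K$ matrix, the former bound is of order $\sqrt{K/N}$ per entry. Rates of order $K/N$, up to logarithms, are known under i.i.d. sampling (Koltchinskii et al., 2011). Theorem 4 obtains the fast rate, with the correct logarithm, for squared loss and an arbitrary matrix revealed row by row. The main tool is Lemma 3.

## 4 Conclusion

The Ridgeless regressions of a panel's series on one another share a total leverage of at most $n$. In a wide panel, this alone makes overfitting benign on average over targets. When the panel is no wider than a multiple of its length, added noise restores consistency. Exogenous or isotropic noise cannot improve on a square-root rate, whereas noise that avoids the large principal components is minimax rate-optimal. We have not optimized the constants in Algorithm 1 or examined its empirical performance.

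## Appendix A. Proofs

### A.1 Auxiliary lemmas

Let $\zeta(x)=x$ on $[0,1]$ and $\zeta(x)=1+\log x$ for $x>1$. This function is increasing and concave. Under Assumption 1, $\sum_j\lambda_j\le NT$, so Jensen's inequality gives

$$
\sum_{j\le K}\zeta(\lambda_j/N)\le K\zeta(T/K)=T\varepsilon_T. \tag{A.1}
$$

**Lemma 1.** *For every $A$, $z$ and $M\succeq0$,*

$$
(Hz)_i=h_iz_i+(1-h_i)\widehat z_i(M), \tag{A.2}
$$

*which is equivalent to (2.2). If $z\in[-1,1]^N$, then (3.1) holds.*

*Proof.* Put $w=(A_{-i}A_{-i}'+M)^+A_{-i}z_{-i}$. Then $\widehat z_i=a_i'w$ and $(A_{-i}A_{-i}'+M)w=A_{-i}z_{-i}$. Adding $a_i\widehat z_i$ to both sides gives $(AA'+M)w=A\tilde z$, where $\tilde z$ is $z$ with $z_i$ replaced by $\widehat z_i$. Since $a_i$ lies in the range of $AA'+M$,

$$
\widehat z_i=a_i'(AA'+M)^+A\tilde z=(Hz)_i-h_i(z_i-\widehat z_i).
$$

This is (A.2). Next, $|z_i-\bar z_i|\le\min(2,|z_i-\widehat z_i|)$ and $1\le(1-h_i)^2+2h_i$. Hence $(z_i-\bar z_i)^2\le\{(I-H)z\}_i^2+8h_i$. Sum over $i$. ∎

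**Lemma 2.** *Let Assumption 1 hold. For $m>0$, put $w_t=(A_tA_t'+mI)^{-1}A_tz_t$ and $\xi_t=z_t-A_t'w_t$. Then*

$$
\frac1{NT}\sum_t\|\xi_t\|^2\le L_K+\frac{Km}{NT}+\frac{N+2m}{N+m}\,\varepsilon_T .
$$

*Proof.* Let

$$
q_t=\min_w\{\|z_t-A_t'w\|^2+m\|w\|^2\}=\|\xi_t\|^2+m\|w_t\|^2\in[0,N].
$$

By the Schur complement formula, the numbers $m+q_t$ are the squared diagonal entries of the Cholesky factor of $ZZ'+mI$. Thus $\sum_t\log(m+q_t)=\sum_{j\le T}\log(m+\lambda_j)$. Differentiate in $m$, using $\partial q_t/\partial m=\|w_t\|^2$. Then multiply by $m$ and subtract from $T$ to obtain

$$
\sum_t\frac{\|\xi_t\|^2}{m+q_t}=\sum_j\frac{\lambda_j}{m+\lambda_j}.
$$

Since $\|\xi_t\|^2\le q_t$, it follows that

$$
\sum_t\|\xi_t\|^2\le\sum_j\frac{m\lambda_j}{m+\lambda_j}+\sum_t\frac{q_t^2}{m+q_t}. \tag{A.3}
$$

We use Weyl's majorant theorem (Bhatia, 1997, Theorem II.3.6). If an invertible matrix has eigenvalues $\nu_j$ and singular values $\sigma_j$, and $u\mapsto\phi(e^u)$ is nonnegative, convex and nondecreasing, then $\sum\phi(|\nu_j|^2)\le\sum\phi(\sigma_j^2)$.

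Put $s=N(N+2m)/(N+m)\ge N$ and

$$
\phi(x)=\begin{cases}(x-m)_+^2/x,&0<x\le m+N,\\[2pt] \dfrac{N^2}{m+N}+s\log\dfrac{x}{m+N},&x>m+N.\end{cases}
$$

As a function of $u=\log x$, this is first zero, then $e^u-2m+m^2e^{-u}$, and then a tangent line of that convex function. So the theorem applies to the Cholesky factor, and the last sum in (A.3) is at most $\sum_j\phi(m+\lambda_j)$.

By convexity, $\phi(m+\lambda)\le\lambda^2/(m+\lambda)$. Each index $j>K$ therefore contributes at most $\lambda_j$ in total to (A.3).

We also have $\phi(m+\lambda)\le s\,\zeta(\lambda/N)$. For $\lambda\le N$ this follows from $\phi(m+\lambda)\le\lambda$, and for $\lambda>N$ from $(m+\lambda)/(m+N)\le\lambda/N$. By (A.1), the indices $j\le K$ contribute at most $Km+sT\varepsilon_T$. ∎

**Lemma 3.** *Let $g$ and $b\ge0$ be continuous on $[0,\infty)$, with $g(x)-g(y)\le(x-y)b(x)$ whenever $x\ge y$. Suppose that $\|z_t\|^2\le N$ for all $t$, and put $S_t=\sum_{s\le t}z_sz_s'$. Then*

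$$
\sum_{t=1}^Tz_t'g(S_{t-1})z_t\ \ge\ \sum_j\int_0^{\lambda_j}\{g(x)-2Nb(x)\}\,dx .
$$

*Proof.* Fix $t$, and write $z=z_t$ and $S(\theta)=S_{t-1}+\theta zz'$. For $\eta>0$, let $(x_j,p_j)$ and $(y_k,q_k)$ be orthonormal eigenpairs of $S(\theta)$ and $S(\theta+\eta)$. From $(y_k-x_j)q_k'p_j=\eta(q_k'z)(p_j'z)$ we get Löwner's divided-difference formula

$$
z'\{g(S(\theta+\eta))-g(S(\theta))\}z=\eta\sum_{j,k:\,y_k\ne x_j}\frac{g(y_k)-g(x_j)}{y_k-x_j}(q_k'z)^2(p_j'z)^2 .
$$

Each divided difference is at most $b(y_k)+b(x_j)$. The right side is therefore at most

$$
\eta N\,z'\{b(S(\theta+\eta))+b(S(\theta))\}z .
$$

Sum over a partition of $[0,\theta]$ and let its mesh tend to zero. As $b\ge0$, for all $\theta\in[0,1]$,

$$
z'g(S(\theta))z\le z'g(S_{t-1})z+2N\int_0^1z'b(S(u))z\,du .
$$

Let $\Phi(x)=\int_0^x(g-2Nb)$. Since $\Phi$ is continuously differentiable, $\frac d{d\theta}\operatorname{tr}\Phi(S(\theta))=z'\Phi'(S(\theta))z$. Integrating the last display over $\theta\in[0,1]$ thus gives

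$$
z'g(S_{t-1})z\ge\operatorname{tr}\Phi(S_t)-\operatorname{tr}\Phi(S_{t-1}).
$$

Sum over $t$. ∎

### A.2 Proof of Theorem 1

Suppose that $x_i\ge0$, $h_i\in[0,1]$ and $\sum h_i\le k$ for an integer $k$. The weights $1-(1-h_i)^2$ lie in $[0,1]$ and sum to at most $2k$. The corresponding weighted sum of the $x_i$ is at most the sum of the $2k$ largest. Therefore

$$
\sum\nolimits_i^{(2k)}x_i\le\sum_i(1-h_i)^2x_i. \tag{A.4}
$$

**Part (i).** For $M=0$, the matrix $H$ is the orthogonal projection onto the row space of $A$. Combine (A.4) with (2.2).

For sharpness, let $N>n^2$ be a power of two. Take the rows of $A$ and the vector $z$ to be $n+1$ distinct rows of a Hadamard matrix of order $N$. Then $Hz=0$ and $h_i=n/N$. The right side is $N$, and every squared error is $(1-n/N)^{-2}$. Since $N>n^2$, we have $(N-2n+1)(1-n/N)^{-2}>N$.

**Part (ii).** Let $d_t$ be the distance from $z_t$ to the span of the other rows. Let $P$ be the projection onto $K$ leading left singular vectors of $Z$. Row $t$ of $(I-P)Z$ is $(1-P_{tt})z_t'-\sum_{s\ne t}P_{ts}z_s'$, and its norm is at least $(1-P_{tt})d_t$. By (A.4),

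$$
\sum\nolimits_t^{(2K)}d_t^2\le\sum_t(1-P_{tt})^2d_t^2\le\|(I-P)Z\|_F^2=NTL_K .
$$

By part (i), the inner trimmed sum at date $t$ is at most $d_t^2$. ∎

### A.3 Proofs of Corollary 1 and Theorem 2

**Corollary 1.** The conditional mean restriction gives

$$
\mathbb E(z_{ti}-\bar z_{ti})^2=\mathbb Eu_{ti}^2+\mathbb E(\bar z_{ti}-\chi_{ti})^2 .
$$

Since $NTL_K\le\|U\|_F^2$, the average estimation error is at most $\mathbb ER_K(Z)\le R_K^*$.

**Part (i).** Let $d_t$ be the distance from $z_t$ to the row space of $A_t$. Then $d_t\le\|\xi_t\|$ for every $m>0$. Letting $m\downarrow0$ in Lemma 2 gives $\sum_td_t^2\le NT(L_K+\varepsilon_T)$. By (3.1), the total loss is at most

$$
\sum_t\{d_t^2+8(t-1)\}\le NT(L_K+\varepsilon_T)+4T^2 .
$$

For Remark 2, each window contains all earlier dates of the current block, and further dates only reduce $d_t$. Apply the bound on $\sum d_t^2$ to each block and use $\operatorname{tr}H\le n$.

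**Part (ii).** Let $k=\lfloor T/K\rfloor$ and $\nu>0$. Split the first $Kk$ dates into $K$ blocks of length $k$, and set the remaining rows to zero. Independently for each block and series, draw $\pi\sim\mathrm{Beta}(\nu/2,\nu/2)$, and fill in the $k$ entries with independent signs of mean $2\pi-1$. The matrix $\chi$ of these means has rank at most $K$, and Corollary 1 applies.

Other blocks and other series are independent of a given $\pi$ and its signs. After $j$ of these signs have been seen, the expected posterior variance of $2\pi-1$ is $\nu/\{(\nu+1)(\nu+j)\}$. Hence

$$
R_K^*\ge\frac KT\,\frac{\nu}{\nu+1}\sum_{j=0}^{k-1}\frac1{\nu+j}\ge\frac KT\,\frac\nu{\nu+1}\log\Big(1+\frac k\nu\Big).
$$

Taking $\nu=\log(T/K)$ gives the asymptotic claim. Taking $\nu=1$ gives $\varepsilon_T/5$, because $\log(1+k)\ge\frac25\{1+\log(1+k)\}\ge\frac25\log(eT/K)$.

**Part (iii).** Let $T_0>T/2$ be the largest power of two not exceeding $T$. Place a Hadamard matrix of order $T_0$ in the top left corner of $Z$, with zeros elsewhere. For $t,i\le T_0$ we have $Hz_t=0$ and $h_i=(t-1)/T_0$, so $\widehat z_{ti}=-z_{ti}h_i/(1-h_i)$. The clipped loss is at least 1, and equals 4 when $t>T_0/2$. The total loss is thus at least $\frac52T_0^2$, while $NTL_K\le T_0^2$. So $R_K\ge\frac32T_0^2/(NT)\ge3T/(8N)$. ∎

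### A.4 Proof of Theorem 3

**Part (i).** By convexity it suffices to treat one draw. Fix $t\ge2$, put $n=t-1$, and drop the subscript $t$. The Wishart matrix $M$ satisfies $\mathbb EM=mI$ and $\mathbb EM^{-1}=I/(m-n-1)$.

We first bound the leverage. With $x=a_i'M^{-1}a_i$,

$$
h_i\le a_i'(a_ia_i'+M)^{-1}a_i=\frac x{1+x}.
$$

Since $\mathbb Ex\le n/(m-n-1)$, Jensen's inequality gives $\mathbb Eh_i\le n/(m-1)$.

We next compare the residual with that of Ridge. Put

$$
D=M-mI,\quad G=(AA'+M)^{-1},\quad G_0=(AA'+mI)^{-1},\quad w=GAz,\quad w_0=G_0Az .
$$

Then $w_0-w=GDw_0$, and $w$ minimizes $\|z-A'w\|^2+w'Mw$. Hence

$$
\|(I-H)z\|^2-\|\xi_t\|^2\le w_0'Mw_0-w'Mw\le2w_0'M(w_0-w)=2w_0'MGDw_0 .
$$

The identity $G=G_0-G_0DG$ gives $MG=mG_0+(I-mG_0)DG$. As $\mathbb ED=0$, the expectation of the right side is $2w_0'(I-mG_0)\,\mathbb E(DGD)\,w_0$. Here $0\preceq I-mG_0\preceq I$ and

$$
0\preceq\mathbb E(DGD)\preceq\mathbb E(DM^{-1}D)=\frac{m(n+1)}{m-n-1}I\preceq2TI .
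$$

The singular values of $G_0A$ are at most $1/(2\sqrt m)$, so $\|w_0\|^2\le N/(4m)$. Therefore

$$
\mathbb E\|(I-H)z\|^2\le\|\xi_t\|^2+NT/m .
$$

Insert both bounds in (3.1), sum over $t$, and apply Lemma 2. This yields

$$
R_K\le\frac{Km}{NT}+2\varepsilon_T+\frac Tm+\frac{4(T-1)}{m-1},
$$

and the last term is at most $4T/m$. For the stated $m$, the terms other than $2\varepsilon_T$ sum to at most $2\sqrt{5K/N}+K/(NT)\le5\sqrt{K/N}$.

**Part (ii).** Suppose first that $N$ and $K$ are powers of two and $N\ge T+K$.

*Step 1: the panel.* Let $\Gamma=I_K\otimes\mathbf 1_{N/K}$. The Sylvester–Hadamard matrix of order $N$ has $K$ rows that span the column space of $\Gamma$. Let $2U$ consist of $T$ of its other rows, so that $UU'=(N/4)I$ and $U\Gamma=0$. Set

$$
Z=U+\alpha F\Gamma',\qquad\alpha^2=\tfrac1{64}\sqrt{K/N},\qquad\psi=\alpha^2N/K,
$$

where $F$ is a $T\times K$ matrix of signs with rows $f_t'$. For exogenous noise, take these signs i.i.d. uniform and independent of the noise. For isotropic noise, let $f_t$ cycle through the rows of a Hadamard matrix of order $K$. Assumption 1 holds, and $L_K\le1/4$.

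Fix $t$. Let $u'$ be row $t$ of $U$, and let $F_t$ consist of the first $n=t-1$ rows of $F$. Then

$$
AA'=\tfrac N4I+\psi F_tF_t',\qquad Az=\psi F_tf_t,\qquad Au=0,
$$

$$
u'z=\|u\|^2=\tfrac N4,\qquad\|z\|^2=\tfrac N4+\alpha^2N .
$$

Put $Q=(\frac N4I+M_t)^{-1}$ and $\theta=\mathbb E\operatorname{tr}Q$, with $\theta=0$ if $t=1$. We claim that

$$
\mathbb E\operatorname{tr}(F_t'QF_t)=K\theta,\qquad\mathbb E(f_t'F_t'QF_tf_t)\le K\theta .
$$

In the exogenous case this follows from $\mathbb E(F_tF_t')=\mathbb E(F_tf_tf_t'F_t')=KI$. In the isotropic case it follows from $\mathbb EQ=(\theta/n)I$, $\|F_t\|_F^2=Kn$ and $\|F_tf_t\|^2=K^2\lfloor n/K\rfloor\le Kn$.

Now $(AA'+M_t)^{-1}\preceq Q$. This gives $H\preceq A'QA$, and also

$$
\operatorname{tr}H=n-\operatorname{tr}\{M_t(AA'+M_t)^{-1}\}\ge n-\operatorname{tr}(M_tQ)=\tfrac N4\operatorname{tr}Q .
$$

Consequently,

$$
\frac{N\theta}4\le\mathbb E\operatorname{tr}H\le\Big(\frac14+\alpha^2\Big)N\theta,\qquad
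\mathbb E\|Hz\|^2\le\mathbb E\,z'Hz\le\psi^2K\theta=\frac{N\theta}{4096}. \tag{A.5}
$$

*Step 2: two pointwise bounds.* For one draw, write $v=Hz$. We claim that

$$
|\bar z_i-v_i|\le2h_i+\frac{v_i^2}4,\qquad 2u_i(\bar z_i-v_i)\le-\frac{h_i}8+64v_i^2. \tag{A.6}
$$

By (A.2), $|\widehat z_i|\le1$ implies $|v_i-\widehat z_i|\le2h_i$, and $\pm\widehat z_i>1$ implies $\pm v_i\ge1-2h_i$. In either case the clipped value of $v_i$ is within $2h_i$ of $\bar z_i$. Clipping moves $v_i$ by at most $v_i^2/4$, which proves the first bound.

For the second, assume by symmetry that $u_i=1/2$, so that $z_i\ge3/8$. If $v_i>1/8$, then $\bar z_i\le1\le v_i-h_i/8+64v_i^2$. If $v_i\le1/8$, then (A.2) forces $h_i<1$ and

$$
\widehat z_i=v_i-\frac{h_i}{1-h_i}(z_i-v_i)\le v_i-\frac{h_i}8 .
$$

Hence $\bar z_i\le\max(-1,v_i-h_i/8)\le v_i-h_i/8+v_i^2$.

*Step 3: the loss.* Let $\bar z^*$ be the average of $\bar z$ over the draws, and put $\Delta=N^{-1}\mathbb E\|z-\bar z^*\|^2-\frac14$. For any vector $d$,

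$$
\|z-\bar z^*\|^2\ge2d'(z-\bar z^*)-\|d\|^2 .
$$

The right side is linear in $\bar z^*$. If $d$ depends only on the panel, its expectation is therefore that of a single draw.

Take $d=z$. By (A.5) and the first bound in (A.6),

$$
\Delta\ge\alpha^2-\frac2N\,\mathbb E\Big(\frac54z'Hz+2\operatorname{tr}H\Big)\ge\alpha^2-2\theta .
$$

Take $d=u$ and note that $u'v=0$. By (A.5) and the second bound in (A.6),

$$
\Delta\ge\frac1N\,\mathbb E\Big(\frac18\operatorname{tr}H-64\|Hz\|^2\Big)\ge\frac\theta{64}.
$$

Together these give $\Delta\ge\alpha^2/129$ at every date.

*Step 4: general dimensions.* Let $N_0$ and $K_0$ be the largest powers of two not exceeding $N$ and $K$. Put $T_0=\min(T,N_0/2)\ge r/4$. Since $K\le N/2$, we have $K_0\le N_0/2$ and so $N_0\ge T_0+K_0$. Place the panel for $(T_0,N_0,K_0)$ in the top left corner of $Z$, with zeros elsewhere. Zero series do not change the forecasts of other series, and $NTL_K\le N_0T_0/4$. Thus

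$$
NT\,R_K^*\ge\frac{T_0\sqrt{K_0N_0}}{64\cdot129}\ge\frac{r\sqrt{KN}}{8\cdot64\cdot129}.
$$

In the isotropic case the panel is deterministic and does not depend on the noise law. ∎

### A.5 Proof of Theorem 4

Put $g=c/(1+c)$, $\ell=\log(1+c)$ and $\tau=\kappa\log(1+\rho^2)$. The functions $c$, $g$ and $\ell$ vanish at zero, are nondecreasing, and are constant on $[\tau,\infty)$. Also $g=1-e^{-\ell}\le\ell$. The singular value decomposition of $A=A_t$ gives

$$
A'M_t^{-1}A=c(S_{t-1}),\qquad H=g(S_{t-1}).
$$

*Step 1: one date.* We claim that, with or without staggered release,

$$
\|z_t-\bar z_t\|^2\le\|z_t\|^2-z_t'g(S_{t-1})z_t+8\operatorname{tr}\ell(S_{t-1}). \tag{A.7}
$$

Without staggered release, this follows from (3.1), $(I-H)^2\preceq I-H$ and $g\le\ell$.

With staggered release, put $\Omega=I+A'M_t^{-1}A=(I-H)^{-1}$. If $J$ is the set of series released before $i$, the forecast is

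$$
z_J'A_J'(A_JA_J'+M_t)^{-1}a_i=z_J'\Omega_{JJ}^{-1}\Omega_{Ji}.
$$

The unclipped errors $e_i$ are therefore the innovations in the Cholesky factorization of $\Omega$ in release order. Its pivots $\pi_i$ satisfy $\pi_i\ge1$, $\prod_i\pi_i=\det\Omega$ and $\sum_ie_i^2/\pi_i=z'\Omega^{-1}z$. Each clipped squared error is at most

$$
e_i^2/\pi_i+4(1-1/\pi_i)\le e_i^2/\pi_i+4\log\pi_i .
$$

Since $\log\det\Omega=\operatorname{tr}\ell(S_{t-1})$, summing over $i$ proves (A.7).

*Step 2: summing over dates.* For $x\ne\tau$ we have $c'\le(c+1/\rho)/\kappa$, and hence

$$
g'\le\ell'\le(g+1/\rho)/\kappa. \tag{A.8}
$$

With the convention $1/0=\infty$, define the continuous function

$$
b(x)=\min\Big\{\frac{g(x)+1/\rho}\kappa,\ \frac1{(x-\tau)_+}\Big\}.
$$

Then $g(x)-g(y)\le(x-y)b(x)$ for $x\ge y$. For the first term in the minimum, use (A.8) and the monotonicity of $g$. For the second, note that $g(x)-g(y)$ is zero if $y\ge\tau$ and at most 1 otherwise.

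Apply Lemma 3 to the sum of (A.7) over $t$. Using $\sum_t\|z_t\|^2=\sum_j\lambda_j$ and $\operatorname{tr}\ell(S_{t-1})\le\operatorname{tr}\ell(S_T)$, we get

$$
\sum_t\|z_t-\bar z_t\|^2\le\sum_j\omega(\lambda_j),\qquad\omega(x)=\int_0^x(1-g+2Nb+8T\ell').
$$

Because $\kappa=2N+8T$, (A.8) and the definition of $b$ show that the integrand is at most $1+1/\rho$. For $x>\tau$ we have $1-g=1/(1+\rho)$ and $\ell'=0$, so the integrand is also at most $1/\rho+2N/(x-\tau)$. Since $\int_0^y\min(1,2N/u)\,du=2N\zeta(y/(2N))$, it follows that

$$
\omega(x)\le\frac x\rho+\min\{x,\ \tau+2N\zeta(x/N)\}.
$$

Use the first term of the minimum for $j>K$ and the second for $j\le K$. By (A.1),

$$
\sum_t\|z_t-\bar z_t\|^2\le\frac{NT}\rho+NTL_K+K\tau+2NT\varepsilon_T .
$$

Dividing by $NT$ gives the stated bound. The two special cases follow from $\log(1+\rho^2)\le\log2+2\log\rho$, $2/T+8/N\le10/r$ and $\varepsilon_T\le\varepsilon_r$.

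*Step 3: the converse.* Theorem 2(ii) gives $R_K^*\ge\varepsilon_T/5$, with or without staggered release. Under staggered release, repeat its construction with dates and series interchanged. The rows are then independent, and within a row the entries of each block are revealed one at a time. The same posterior variance calculation gives $R_K^*\ge\varepsilon_N/5$. ∎
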